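# OPTIMAL RANKING IN MULTI-LABEL CLASSIFICATION WITHOUT LABELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Scores from separately built classifiers are not comparable across classes. The optimal remedy is to convert them to local precision rates (LPRs), which are ordinarily estimated from labeled data. We show that logical relations among the classes can replace the labels. We assume that each score is close to an unknown increasing function of its class's posterior probability, and that these probabilities approach the limits set by the relations. In the exact, full-support version of this model we determine, for every set of admissible label combinations, what unlabeled scores identify. A connected hierarchy identifies the optimal ranking but not the LPRs. A connected structure that cannot be made into a hierarchy by complementing classes identifies both. For a fixed number of classes, exact scores and suitable density bounds, $M$ unlabeled objects rank a hierarchy with regret of order $\log M/M$. Under the same assumptions, knowing that every object belongs to at least one of three or more classes yields their LPRs, away from 0 and 1, with error of order $(\log M/M)^{1/2}$. Both rates are minimax even if all labels are revealed, whereas estimating an LPR from the labeled scores of its own class has error at least of order $M^{-1/3}$.

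*Key words and phrases:* Class hierarchy, frontier estimation, identifiability, local precision rate, minimax rate, multi-label classification.

## 1. Introduction

In multi-label classification an object, such as a patient, a gene or a document, may belong to several of $K$ classes. A common approach builds one classifier per class and then merges the $K$ lists of scores. The scores are on different scales, and a poor merge wastes good classifiers. Jiang et al. (2014) showed that, under a monotonicity condition, pooled precision is maximized at every recall by sorting on the local precision rate (LPR). This is the probability of membership in a class given the score for that class.

The usual methods for this second stage need labels. They include the two smoothers of Jiang et al. (2014), with stated rates $M^{-2/7}$ and $M^{-2/5}$, isotonic regression (Zadrozny and Elkan (2002)), threshold optimization (Pillai, Fumera, and Roli (2013)), and recalibration of many tasks from a few labels each (Li and Yang (2026)). Yet representative labels are often what is missing. Class-specific reweighting (Goto (2026)) or incomplete annotation (Elkan and Noto (2008)) can distort the scale of a classifier while preserving its order.

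The classes themselves carry information. One disease implies another, some diagnoses exclude each other, and every indexed document has a topic. Jiang et al. (2014) regarded the class hierarchy as a separate matter and left open how neighboring classifiers could help to estimate an LPR. Ye et al. (2022) combine neighboring scores under conditional independence, using labels, at the rate $(\log M/M)^{1/3}$. Platanios et al. (2017) use logical constraints to estimate classifier accuracies without labels.

The closest results that we know come from signal processing. Yang et al. (2020) and Lyu and Fu (2021, 2022) remove unknown coordinatewise distortions from data that satisfy an exact linear identity, such as summing to one. Lyu and Fu (2021, 2022) bound the remaining nonlinearity at the rate $M^{-1/4}$ for smooth function classes. The functional equation involved is Pexider's (Aczél (1966)), which also underlies conjoint measurement (Luce and Tukey (1964)). A single-label problem supplies such an identity. A multi-label problem generally supplies only inequalities, which hold strictly for almost every object.

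In this paper we show that the inequalities suffice, provided that each classifier orders its own class nearly correctly and that some objects lie near the boundaries the inequalities define. For exact scores with full support, we classify all label structures by what they identify. Under density conditions, we then give label-free procedures for hierarchies and for "at least one" and "at most one" constraints. They require no smoothness, and the exponent in their rate does not depend on the number of classes in a constraint. Lower bounds for a parent–child pair and for "at least one" show that labels cannot improve the rates.

Section 2 contains the model, the classification and the procedures. Section 3 compares them with what labels can achieve, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Method

### 2.1. Problem formulation and notation

An object has features $X$ and a label vector $Q$ in a known set $\mathcal Q\subseteq\{0,1\}^K$, where $K\ge2$ and no coordinate is constant on $\mathcal Q$. Let $p_k=P(Q_k=1\mid X)$. The vector $p$ lies in the polytope $\mathcal P=\operatorname{conv}\mathcal Q$. The scores $S_k=S_k(X)$ take values in $[0,1]$, and we observe the score vectors of $M\ge2$ independent objects.

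A *scale* is a continuous, strictly increasing map of $[0,1]$ onto itself. We assume that there are unknown scales $\ell_k$ with

$$P\{|\ell_k(S_k)-p_k|>\varepsilon\}\le\varepsilon^2,\qquad k=1,\dots,K. \tag{2.1}$$

The errors may be arbitrarily dependent. We treat the bound $\varepsilon$ as known and put

$$\delta=\varepsilon+\{\log(KM)/M\}^{1/2}.$$

If $\varepsilon=0$, then $\ell_k(s)$ is the LPR, $P(Q_k=1\mid S_k=s)$. In general the two differ by at most $\varepsilon+\varepsilon^2$ in mean absolute value.

Condition (2.1) concerns only the order within each class (compare Narasimhan and Agarwal (2013)). To see this, let $S_k$ have a continuous distribution and put $r=E[(p_k-p_k')_+\mathbb I(S_k<S_k')]$, where primes denote an independent copy. This is proportional to the classifier's shortfall in area under the ROC curve. Take a nondecreasing $\ell$ such that $\ell(S_k)$ has the law of $p_k$. The events $\{p_k>t\ge\ell(S_k)\}$ and $\{\ell(S_k)>t\ge p_k\}$ have a common probability $d_t$, so
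$$r\ge\int_0^1 d_t^2\,dt\ge\tfrac14\{E|\ell(S_k)-p_k|\}^2 .$$
Approximating $\ell$ by a scale gives (2.1) for any $\varepsilon>(4r)^{1/6}$.

A *rule* $D$ assigns an object to class $k$ with probability $D_k$. It makes $\sum_kED_k$ calls and $\sum_kE(p_kD_k)$ hits. Pooled precision is hits divided by calls, and pooled recall is hits divided by $\sum_kEp_k$. The *regret* $R(D)$ is the shortfall in hits relative to the best rule based on $X$ with the same number of calls. A *ranking* is a nested family of rules based on the scores, one for each number of calls.

For any $t$, replacing $p_k$ by $p_k-t$ changes the hits of both rules equally. Hence

$$R(D)\le\sum_kE\big[\,|p_k-t|\;|D_k-\mathbb I(p_k>t)|\,\big], \tag{2.2}$$

with equality if $D$ makes $\sum_kP(p_k>t)$ calls. Suppose that each $p_k$ has density at most $\kappa$ and that, off an event of probability $\varepsilon^2$, $D_k$ differs from $\mathbb I(p_k>t)$ only when $|p_k-t|\le\theta$. Then

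$$R(D)\le K(\kappa\theta^2+\varepsilon^2). \tag{2.3}$$

### 2.2. What the label structure identifies

A *literal* is $Q_k$ or its complement $1-Q_k$. The complement has probability $1-p_k$, score $1-S_k$ and scale $\ell_k^*(s)=1-\ell_k(1-s)$. A *clause* is a set of literals of distinct classes, at least one of which equals 1 for every $Q\in\mathcal Q$. It is *prime* if no proper subset is a clause.

The prime clauses define $\mathcal Q$. They link the classes into connected *blocks*, and $\mathcal Q$ is the product of its blocks. A block is a *hierarchy* if all its prime clauses are implications $Q_j\le Q_k$. This covers connected trees, connected directed acyclic graphs and isolated classes. A block is a *signed hierarchy* if it becomes a hierarchy when some classes, possibly none, are complemented.

Call a model *exact* if $\varepsilon=0$ and the support of $p$ is $\mathcal P$. The LPRs are *identifiable* if exact models with the same law of $S$ have the same scales. The optimal ranking is *identifiable* if such models order the pairs $(k,s)$ in the same way by $\ell_k(s)$.

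**Theorem 1.** *Among exact models, for every $\mathcal Q$:*

*(a) the LPRs are identifiable if and only if no block is a signed hierarchy;*

*(b) the optimal ranking is identifiable if and only if either the LPRs are identifiable or $\mathcal Q$ is a single block that is a hierarchy.*

Thus a connected hierarchy leaves exactly one common scale undetermined, and this does not affect the ranking. One prime clause with three or more literals, or three mutually exclusive classes, fixes every LPR in its block.

Let $\mathcal D(\mathcal P)$ be the set of densities on $\mathcal P$ that lie between $1/\kappa$ and $\kappa$, relative to Lebesgue measure on its affine hull. Throughout, $\kappa\ge1$. A *candidate* $(\ell',q')$ consists of $K$ scales and a density $q'\in\mathcal D(\mathcal P)$. It predicts that $\ell'(S)$ has density $q'$. Let $\Gamma$ be the group of tuples of scales $h=(h_1,\dots,h_K)$ with $h(\mathcal P)=\mathcal P$, where $h$ acts coordinatewise.

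**Corollary 1.** *Fix $\mathcal Q$ and $\kappa$. Assume (2.1), and let $p$ have a density in $\mathcal D(\mathcal P)$. For a suitable constant $L$, with probability at least $1-1/M$ some candidate predicts the joint cdf of $S$ to within $L\delta$ of the empirical cdf. For every such candidate, the uniform distance from $\ell'\circ\ell^{-1}$ to $\Gamma$ is at most a quantity that tends to zero with $\delta$.*

So whatever Theorem 1 identifies can be estimated consistently.

### 2.3. Ranking in a hierarchy

A clause with two literals, a *pair clause*, can be written as an implication between literals of its classes $j$ and $k$, with either class on the left. Write $x_j\le x_k$ for the probabilities of these literals. We use the following condition.

**C1** $P(x_j\in I,\ x_k\in I)\ge|I|^2/\kappa$ for every interval $I\subseteq[0,1]$.

This holds, for some $\kappa$, if $(x_j,x_k)$ has a density bounded below on its triangle. It says that at each level of probability there are objects for which the child is nearly certain given the parent. It resembles the irreducibility conditions used for noisy labels (Scott, Blanchard, and Handy (2013)).

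**Algorithm 1** Ranking without labels

**Require:** The $M$ score vectors, and a spanning tree of the hierarchy with reference class 1.

1: **Transfer scores along each edge.** For an edge from $j$ to its neighbor $k$ nearer to class 1, complement as needed so that $x_j\le x_k$. With $m=\lceil12M\delta^2\rceil$, let $T(s)$ be the $m$th smallest value of $S_k$ among objects with $S_j\ge s$. Set $T(s)=1$ if there are fewer than $m$ such objects. Undo the complementation.

2: **Rank.** Let $\psi_k$ be the composition of the transfers on the path from $k$ to 1. Rank by $\psi_k(S_k)$, breaking ties at random.

The transfer is a conditional quantile estimator of a monotone frontier (Korostelev, Simar, and Tsybakov (1995); Aragon, Daouia, and Thomas-Agnan (2005)). The algorithm takes $O(KM\log M)$ operations.

**Theorem 2.** *Assume (2.1). Let a connected hierarchy have a spanning tree whose edges satisfy C1, with every class at distance at most $d$ from class 1. With probability at least $1-1/M$,*

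$$\max_k\sup_s|\ell_1(\psi_k(s))-\ell_k(s)|\le17\sqrt\kappa\,d\,\delta .$$

*If each $p_k$ has density at most $\kappa$, then on this event every rule in the ranking has $R(D)\le325\,\kappa^2Kd^2\delta^2$.*

The ranking can be made to respect the hierarchy at no cost. Whenever a child is ranked above its parent for some object, exchange their positions. At every cutoff, this can only move a call to a class with at least as large a probability.

### 2.4. Estimation of LPR

Take literals of $n\ge3$ distinct classes and relabel them $1,\dots,n$. They form a *cover* if at least one always holds, and an *exclusion* if at most one does. Let $\mathcal P_n$ be the polytope of their probabilities, and let $\Delta=\{x\ge0:\sum_{k\le n}x_k=1\}$.

**C2** $\mathcal P_n$ has dimension $n$, contains $\Delta$, and meets each hyperplane $\{x_k=0\}$ in a facet. The vector $(p_1,\dots,p_n)$ has a density in $\mathcal D(\mathcal P_n)$.

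The geometric part of C2 holds when the only constraint on $n$ classes is "at least one", or is "at most one". It also holds when a parent is the union of three or more otherwise unconstrained children. In that case the cover consists of the children and the complement of the parent.

Fix $\beta\in(0,1/4]$, put $\tau=\beta/(24n)$, and let $[\,\cdot\,]_\beta$ denote truncation to $[\beta,1-\beta]$. Let $\mathcal A$ be the family of sets $\{s:\sum_kg_k(s_k)<1\}$, where each $g_k$ is nondecreasing with values in $\{0,\delta,2\delta,\dots\}\cap[0,1+\delta]$. The constants $L_1,L_2,L_3$ below depend only on $n,\kappa,\beta$.

**Algorithm 2** LPRs from a cover

**Require:** The $M$ score vectors, split into two halves.

1: **Fit the frontier on the first half.** Choose a candidate $(\hat\ell,\hat q)$ for the $n$ literals such that

- its predicted joint cdf is within $L_1\delta$ of the empirical cdf;
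- for every $A\in\mathcal A$, the predicted probability and the observed frequency of $A$ are each at most twice the other plus $L_1\delta$.

2: **Correct it on the second half.** For each integer $i\ge0$ with $iL_2\delta\le1-\beta/2$, let slab $(k,i)$ consist of the $s$ with $\hat\ell_k(s)\in[iL_2\delta,(i+1)L_2\delta)$. Consider the objects with $S_k$ in this slab and $\hat\ell_j(S_j)\in[3\tau,2/3]$ for all $j\ne k$. Let $1-f_{k,i}$ be the $\lceil L_3M\delta^2\rceil$th smallest value of $Y=\sum_{j\ne k}\hat\ell_j(S_j)$ among them.

3: **Normalize.** For $s$ in slab $(k,i)$, set
$$\widehat{LPR}_k(s)=\left[\frac{f_{k,i}-f_{k,0}}{1-\sum_jf_{j,0}}\right]_\beta .$$
Above the last slab, set it to $1-\beta$.

4: **Extend.** For any other class, transfer its score to one of the $n$ literals by Step 1 of Algorithm 1 and apply Step 3, complementing where necessary.

For an exclusion, reverse the inequality in $\mathcal A$ and count from the largest value in Step 2. If a step is undefined, return $1/2$. Step 1 is a minimum distance estimator in the spirit of Yatracos (1985). Step 2 adapts the self-correction idea of Blum, Luby, and Rubinfeld (1993): the other classes determine where class $k$ must be.

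**Theorem 3.** *Assume (2.1). Suppose that $n\ge3$ literals form a cover or an exclusion satisfying C2. Suppose also that every other class is joined to one of them by a path of at most $d$ pair clauses satisfying C1. With probability at least $1-2/M$,*

$$\max_k\sup_s\big|\widehat{LPR}_k(s)-[\ell_k(s)]_\beta\big|\le C(d+1)\delta,$$

*where $C$ depends only on $n,\kappa,\beta$. If each $p_k$ has density at most $\kappa$, then on this event thresholding the estimates at any $t\in[2\beta,1-2\beta]$ has regret at most $CK(d+1)^2\delta^2$.*

The frontier has dimension $n-1$, and most of its cells of width $\delta$ can be empty of data. Its additive form is what keeps the exponent free of $n$.

## 3. Comparison with Labeled Data

The following lower bounds allow the procedure to see the label vectors of all $M$ objects.

**Theorem 4.** *Let $\mathcal Q$ be a parent–child pair, $\{Q_2\le Q_1\}$, or the family of all nonempty subsets of $K\ge3$ classes. Consider the models satisfying (2.1) in which $p$ has a density in $\mathcal D(\mathcal P)$, with $\kappa\ge10$. There is $c=c(K)>0$ such that, for large $M$ and $\varepsilon\le1$, each statement below holds with probability at least $1/3$ under some such model.*

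*(a) For any given procedure, some rule in its ranking has regret at least $c\delta^2$. This occurs at a number of calls whose optimal cutoff lies in $[1/4,3/4]$.*

*(b) Any given estimator of $[\ell_1]_{1/4}$ has uniform error at least $c(\log M/M)^{1/2}$.*

*(c) Any given estimator of $[\ell_1]_{1/4}$ that uses only the $M$ pairs $(S_1,Q_1)$ has uniform error at least $cM^{-1/3}$.*

*In (b) and (c), the model can be taken to have $\varepsilon=0$.*

For these structures, parts (a) and (b) show that the regret rate $\delta^2$ is optimal, as is the estimation rate of Theorem 3 when $\varepsilon=0$. Labels improve neither. Part (c) shows that, in the same model, $M$ unlabeled objects achieve an accuracy that requires about $M^{3/2}$ labeled objects if classes are treated one at a time.

## 4. Discussion and Conclusions

We have shown that the structure of the labels can determine the optimal ranking, and we have characterized when it does among exact models.

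The assumptions matter. Condition (2.1) with small $\varepsilon$ requires each classifier to be nearly optimal for its own class. This differs from the setting of Ye et al. (2022), where the classifiers see conditionally independent evidence. Some richness near the boundary is also indispensable, and unlabeled scores cannot verify it. For example, halving the probability of a leaf class violates no implication and can be absorbed into that class's LPR.

Several questions remain. We prove rates for pair clauses, covers and exclusions, and only consistency for general structures. Theorem 3 is uniform only away from 0 and 1. We have not optimized the dependence on $K$, $d$ or $n$, and we do not know a polynomial-time version of Step 1 of Algorithm 2. The procedures have not been tested numerically.

## Appendix

### A. The functional equation

**Lemma 1.** *Let $n\ge3$ and $r(x)=\sum_kf_k(x_k)-c$ on the hyperplane $\sum_kx_k=c$.*

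*(a) If the $f_k$ are continuous and $r=0$ on a nonempty, relatively open convex set, then $f_k$ is affine on the range of $x_k$ over that set.*

*(b) Let $c=1$, $0<\tau\le1/(96n)$, $J=[2\tau,0.7]$ and $\Delta_\tau=\{x\in\Delta:\min_jx_j\ge\tau\}$. For bounded measurable $f_k$ there are $a,b_1,\dots,b_n$ with $a+\sum_kb_k=1$ and*
$$\int_J|f_k(t)-at-b_k|\,dt\le C(n,\tau)\int_{\Delta_\tau}|r| .$$

*Proof.* Let $e_k$ denote the unit vectors. For distinct $i,j,k$, put $e=e_k-e_i$ and $e'=e_k-e_j$. Then

$$r(x+ve+ve')-r(x+ve)-r(x+ve')+r(x)=f_k(x_k+2v)-2f_k(x_k+v)+f_k(x_k). \tag{A.1}$$

In (a), the small second differences of $f_k$ vanish near each point of the range. So $f_k$ is locally affine, and hence affine.

For (b), let $\rho=\int_{\Delta_\tau}|r|$ and $0<v\le\tau$. If $t,t+2v\in J$, the points of $\Delta$ with $x_k=t$ and all other coordinates at least $2\tau$ form a slice with volume bounded below. For these points, all four arguments of $r$ in (A.1) lie in $\Delta_\tau$. Integrating shows that the second difference of $f_k$ on $J$ with step $v$ has $L^1$ norm at most $C\rho$. This extends to all steps, since a second difference with step $Nv$ is a sum of $N^2$ translates of one with step $v$.

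Whitney's inequality states that the $L^1(J)$ distance from a function to the affine functions is at most a constant times the largest $L^1$ norm of its second differences (DeVore and Lorentz (1993), Chapter 6). So $f_k$ is within $C\rho$ of some $a_kt+b_k$. The affine function $\sum_k(a_kx_k+b_k)-1$ then has $L^1$ norm at most $C\rho$ on a fixed ball about the center of $\Delta$. Its values $a_k+\sum_jb_j-1$ at the vertices are therefore $O(\rho)$. Take $a=1-\sum_jb_j$. ∎

### B. Proof of Theorem 1

If two exact models give the same law of $S$, comparing supports shows that $h=\ell'\circ\ell^{-1}\in\Gamma$. Conversely, for $h\in\Gamma$, replacing $p$ by $h(p)$ and $\ell$ by $h\circ\ell$ gives an exact model with the same scores. So the LPRs are identifiable exactly when $\Gamma$ is trivial. The ranking is identifiable exactly when $h_1=\dots=h_K$ for all $h\in\Gamma$. Since $\Gamma$ is a product over blocks, we compute it for one block.

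Take a prime clause with $n$ literals, and project $\mathcal P$ onto their probabilities. The projection lies in $\{\sum x_k\ge1\}$ and, by primality, contains every unit vector. Its minimal elements in the coordinatewise order therefore form $\Delta$. Let $\bar h_k$ be $h_k$ or $h_k^*$, according to the sign of the literal. Since $\bar h$ is an order automorphism of the projection,

$$\sum_k\bar h_k(x_k)=1\quad\text{on }\Delta .$$

If $n\ge3$, Lemma 1(a) shows that these $h_k$ are the identity. If $n=2$, call the clause *even* if it is an implication between classes and *odd* if its literals have the same sign. An even clause gives $h_j=h_k$, and an odd clause gives $h_j=h_k^*$.

- **Case I: some prime clause has at least three literals.** The identity propagates through the block, so $\Gamma$ is trivial.

In the remaining cases, all prime clauses are pairs. Two clauses on the same two classes must differ in both literals, since otherwise a class would be constant. They thus have the same parity. Call a cycle of clauses *odd* if it contains an odd number of odd clauses.

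- **Case II: there is no odd cycle.** Complement the classes reached from a fixed class by a path with an odd number of odd clauses. All clauses become implications, so the block is a signed hierarchy. Its polytope consists of all $x$ in the cube satisfying the corresponding inequalities $x_j\le x_k$, because such an $x$ is the average over $t\in(0,1)$ of the vectors $\mathbb I(x>t)$. Any common scale $\phi$ preserves this polytope. Thus $\Gamma$ consists of the tuples equal to $\phi$ on the uncomplemented classes and to $\phi^*$ on the others. It is nontrivial, and its elements all have equal coordinates exactly when the block is a hierarchy.

- **Case III: there is an odd cycle.** Then all the $h_k$ equal one scale $\phi=\phi^*$. Take a shortest odd cycle. It has no chord, since a chord would create a shorter odd cycle.

  Suppose that a class on the cycle has opposite signs in clauses on its two edges. The remaining two literals of those clauses then form a prime clause, whose parity is the sum of the two parities. This gives either a shorter odd cycle or two clauses of different parity on the same classes. Both are impossible. Hence each edge carries one clause, and each class has one sign on the cycle.

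  After complementing, the clauses say that no two neighbors on the cycle both equal 1, and the cycle has odd length $2r+1$. The projection of $\mathcal Q$ onto the cycle is defined by the prime clauses supported there. By the matching polytope theorem (Edmonds (1965)) applied to an odd cycle, its convex hull is
  $$\Big\{x\ge0:\ x_i+x_{i+1}\le1,\ \sum_ix_i\le r\Big\}.$$
  Let $O$ be the set where the last inequality is an equality and all the others are strict. It contains the point with all coordinates $r/(2r+1)$, and each coordinate ranges over $(0,1)$ on it. The map $h$ preserves the boundary of the polytope. Since $\phi=\phi^*$, it also preserves the strict inequalities. Hence $\sum_i\phi(x_i)=r$ on $O$, and $\phi$ is the identity by Lemma 1(a).

Thus a block has a nontrivial group exactly when it is a signed hierarchy. If such a block is accompanied by another, we can change its scales while fixing those of the other block, which changes the ranking. Both assertions follow. ∎

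### C. Proof of Corollary 1

Marginal densities of members of $\mathcal D(\mathcal P)$ are bounded above and, by convexity of $\mathcal P$, bounded below on compact subsets of $(0,1)$. The bounds are uniform over $\mathcal D(\mathcal P)$.

Let $q$ be the true density. By (2.1), the candidate $(\ell,q)$ predicts the cdf of $S$ to within $C\delta$. By the Vapnik–Chervonenkis inequality for orthants, the empirical cdf is also within $C\delta$ of the true one, with probability at least $1-1/M$. So $(\ell,q)$ is acceptable for large $L$.

For any acceptable $(\hat\ell,\hat q)$, put $h=\hat\ell\circ\ell^{-1}$. The cdf of $h(x)$, $x\sim q$, is within $2L\delta$ of that of $\hat q$. Let $G_k$ and $\hat G_k$ be the marginal cdfs of $q$ and $\hat q$, and put $H_k=\hat G_k^{-1}\circ G_k$. Then

$$\sup_t|\hat G_k(h_k(t))-G_k(t)|\le2L\delta. \tag{C.1}$$

Consider any sequence of such configurations with $\delta\to0$. The $H_k$ and their inverses are equicontinuous, and $h_k-H_k\to0$ uniformly. Along a subsequence, $h$ converges uniformly to a tuple of scales $h^\infty$, and $q$ and $\hat q$ converge weakly to laws with support $\mathcal P$. The map $h^\infty$ carries the first limit to the second, so $h^\infty\in\Gamma$. ∎

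### D. Proof of Theorem 2

Consider one pair clause $x_j\le x_k$ satisfying C1, and use the scores and scales of its literals. Call an object *bad* if either of its two errors in (2.1) exceeds $\varepsilon$, and *good* otherwise. We have $6\cdot2M\varepsilon^2\le m\le13M\delta^2$. By Chernoff's bound, there are fewer than $m$ bad objects, except with probability $2^{-m}\le(KM)^{-8}$.

Put $w=(4\kappa m/M)^{1/2}$. For each interval $[iw,(i+1)w]\subseteq[0,1]$, C1 gives an expected number of at least $4m$ objects with both $x_j$ and $x_k$ in it. There are at least $2m$, except with probability $e^{-m/2}\le(KM)^{-6}$. These events hold for all such intervals and for up to $K$ clauses with probability at least $1-1/M$.

Fix $s$ and let $u=\ell_j(s)$. Either $T(s)=1$, or some good object has $S_j\ge s$ and $S_k\le T(s)$. In the second case,
$$\ell_k(T(s))\ge x_k-\varepsilon\ge x_j-\varepsilon\ge u-2\varepsilon,$$
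and the same bound is trivial in the first.

If $u+\varepsilon+2w<1$, then $(u+\varepsilon,u+\varepsilon+2w]$ contains one of our intervals. This supplies $m$ good objects with $S_j>s$ and $\ell_k(S_k)\le u+2\varepsilon+2w$. Hence $\ell_k(T(s))\le u+2\varepsilon+2w$, a bound that is trivial when $u+\varepsilon+2w\ge1$. Therefore

$$\sup_s|\ell_k(T(s))-\ell_j(s)|\le2\varepsilon+2w\le17\sqrt\kappa\,\delta. \tag{D.1}$$

Summing along paths proves the first assertion. For a rule with cutoff $v$, apply (2.3) with $t=\ell_1(v)$ and $\theta=18\sqrt\kappa\,d\,\delta$. ∎

### E. Proof of Theorem 3

We treat a cover. For an exclusion, reverse the inequalities about $\sum_kx_k$ and the directions of rounding. Constants depend only on $n,\kappa,\beta$. We may assume that $\delta$ is below any given constant, since otherwise the bounds are trivial. Call an object *good* if all $n$ errors in (2.1) are at most $\delta$. This fails with probability at most $n\delta^2$.

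C2 has two geometric consequences.

- Marginal densities of members of $\mathcal D(\mathcal P_n)$ are bounded below on every interval $[0,b]$ with $b<1$. Indeed, the slice $\{x_k=t\}$ contains a copy of the facet $\{x_k=0\}$ scaled by $1-t$.
- Near the compact set $\{x\in\Delta:x_j\ge\tau\text{ for }j\ne k\}$, the polytope coincides with $\{x_k\ge0,\ \sum_jx_j\ge1\}$. Indeed, $\Delta$ and $\{x_k=0\}$ are adjacent facets, and no other facet meets the relative interior of $\Delta$ or of their intersection.

**Step 1: the true candidate is accepted.** The relative Vapnik–Chervonenkis inequalities concern a sample of size $N$ and a family of sets with shatter function $\mathbb S$. They imply that, with probability at least $1-\alpha$, the probability and frequency of each set are each at most twice the other plus $C\{\log\mathbb S(2N)+\log(1/\alpha)\}/N$ (Boucheron, Bousquet, and Lugosi (2005), Theorem 5.1).

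Each $g_k$ has at most $1/\delta+1$ jumps. For $\mathcal A$ this gives $\log\mathbb S(M)\le C\delta^{-1}\log M\le CM\delta$, so the additive term is $O(\delta)$ when $\alpha=1/(4M)$.

Each $A\in\mathcal A$ is a down-set. Extend $\ell(A)$ to a down-set of $\mathbb R^n$. The points whose membership can be changed by a perturbation of size $\delta$ meet every line parallel to $(1,\dots,1)$ in length $O(\delta)$. So (2.1) gives $|P(S\in A)-q(\ell(A))|\le C\delta$. The cdf condition follows as in Appendix C. Thus, for large $L_1$, $(\ell,q)$ is accepted with probability at least $1-1/(2M)$. We work on this event.

Put $h=\hat\ell\circ\ell^{-1}$ and define $H$ as in Appendix C. Rounding $\hat\ell_k$ up to the grid gives a set in $\mathcal A$ with predicted probability zero under $(\hat\ell,\hat q)$. Both candidates are accepted, so its predicted probability under $(\ell,q)$ is $O(\delta)$. Exchanging their roles as well, we obtain

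$$q\Big\{\sum_kh_k(x_k)<1-n\delta\Big\}\le C\delta,\qquad \hat q\Big\{\sum_kh_k^{-1}(z_k)<1-n\delta\Big\}\le C\delta. \tag{E.1}$$

The group of $\mathcal P_n$ is trivial, by Case I of Appendix B for a cover and by Case III for an exclusion. By Appendix C, $h$ and $H$ are uniformly within $\eta$ of the identity, where $\eta\to0$ as $\delta\to0$. By (C.1) and the marginal density bounds, $H_k$ is bi-Lipschitz on $[0,1-\tau/2]$, and on that interval

$$|h_k(t)-H_k(t)|+|h_k^{-1}(H_k(t))-t|\le C\delta. \tag{E.2}$$

**Step 2: $H$ is affine on average.** Put $r(x)=\sum_kH_k(x_k)-1$, and let $x\in\Delta_\tau$. On a fixed neighborhood of zero, $v\mapsto r(x+ve_1)$ is increasing and bi-Lipschitz, and $|r(x)|\le n\eta$. So it vanishes at some $v(x)$ with $|r(x)|\le C|v(x)|$ and $|v(x)|\le C\eta$.

If $v(x)>0$, the points $x+ve_1$ with $0<v<v(x)-C\delta$ lie in $\mathcal P_n$. By (E.2), they belong to the first set in (E.1).

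If $v(x)<0$, take $y=x+ve_1$ with $v(x)<v<-C\delta$. Then $H(y)$ is close to $\Delta_\tau$ and has coordinate sum above 1, so it lies in $\mathcal P_n$. By (E.2), it belongs to the second set in (E.1).

The map $H$ changes volumes here by bounded factors, and both densities are at least $1/\kappa$. Hence $\int_{\Delta_\tau}(|v(x)|-C\delta)_+\le C\delta$, and so $\int_{\Delta_\tau}|r|\le C\delta$. Lemma 1(b) gives $a+\sum_kb_k=1$ and

$$\int_JE_k(t)\,dt\le C\delta,\qquad E_k(t)=|H_k(t)-at-b_k|. \tag{E.3}$$

Since $H$ is close to the identity, $a\in[1/2,2]$.

**Step 3: correction on each slab.** Condition on the first half. Fix a slab $(k,i)$ and let $u=H_k^{-1}(iL_2\delta)$, so that $u\le1-\beta/4$. By (E.2), a good object with $p_j\le1-\tau$ has $\hat\ell_j(S_j)=H_j(p_j)+O(\delta)$. Fix $L_2$ large. There is then an interval $I\subseteq[0,1]$ of length $\delta$ such that every good object with $p_k\in I$ has $S_k$ in the slab, and $I$ lies within $O(\delta)$ of $u$.

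Conversely, every good object used in Step 2 of the algorithm has $p_k=u+O(\delta)$ and $p_j\in J$ for $j\ne k$. Put $\sigma=\sum_jp_j-1\ge0$ and $y_0=1-b_k-au$. Since $\sum_{j\ne k}(ap_j+b_j)=1-b_k-ap_k+a\sigma$, such an object satisfies

$$|Y-y_0-a\sigma|\le\sum_{j\ne k}E_j(p_j)+C_1\delta. \tag{E.4}$$

*Few values are too small.* If $Y<y_0-C_1\delta$, then the object is not good, or $\sigma\le2nE_j(p_j)$ for some $j\ne k$. To bound the second event, integrate first over a third coordinate, which exists because $n\ge3$. It is confined to an interval of length $2nE_j(p_j)$. Integrating next over $p_j\in J$ and over $p_k=u+O(\delta)$, and using (E.3), bounds the total probability by $C_2\delta^2$, with $C_2\ge1$. Set $L_3=6C_2$ and $m=\lceil L_3M\delta^2\rceil$. Fewer than $m$ values lie below $y_0-C_1\delta$, except with probability $2^{-m}\le M^{-4}$.

*Enough values are nearly right.* Choose $j_0\ne k$ and a constant $B$. Consider the region where $p_k\in I$, $0\le\sigma\le B\delta$, and
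$$\Big|p_j-\frac{1-u}{n-1}\Big|\le\frac\tau n\quad\text{for }j\notin\{k,j_0\}.$$
Since $6\tau\le(1-u)/(n-1)\le1/2$, for small $\delta$ all $p_j$ with $j\ne k$ lie in $[5\tau,1/2+\tau]$. The region is thus contained in $\mathcal P_n$, and its good objects are used by the algorithm. Its volume is at least $cB\delta^2$.

Under the uniform law on this region, each $p_j$ with $j\ne k$ has density bounded independently of $B$. For $j_0$, this again uses $n\ge3$. By (E.3) and Markov's inequality, $\sum_{j\ne k}E_j(p_j)\le C_3\delta$ on at least half of the region. By (E.4), an object is therefore used and has
$$Y\le y_0+(2B+C_1+C_3)\delta$$
with probability at least $\{cB/(2\kappa)-n\}\delta^2$. For large $B$, Chernoff's bound gives at least $m$ such objects, except with probability $M^{-4}$.

There are $O(\sqrt M)$ slabs. So with overall probability at least $1-1/M$, every slab has $f_{k,i}=au+b_k+O(\delta)$.

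**Step 4: normalization.** The lowest slab has $u=0$. Hence $f_{k,0}=b_k+O(\delta)$ and $1-\sum_jf_{j,0}=a+O(\delta)$. On slab $(k,i)$ we have $\ell_k(s)=u+O(\delta)$, and above the last slab $\ell_k(s)\ge1-\beta$. This proves the uniform bound for the $n$ literals.

Truncation is a contraction and commutes with complementation. So (D.1) extends the bound to the other classes, with additional failure probability at most $1/M$.

Finally, put $\theta=C(d+1)\delta+\varepsilon$. If $\theta\ge\beta$, the regret bound is trivial. Otherwise, an error at $t\in[2\beta,1-2\beta]$ with $|\ell_k(S_k)-p_k|\le\varepsilon$ requires $|p_k-t|\le\theta$, and (2.3) applies. ∎

### F. Proof of Theorem 4

In both structures, $\mathcal P$ is closed under increasing $x_1$ within $[0,1]$, and it has volume at least $1/2$. Triangulate $\mathcal P$ using its vertices. Barycentric coordinates give a law $\Pi_x$ on $\mathcal Q$ with mean $x$, which is Lipschitz in $x$ in total variation.

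**Construction.** Choose $N\ge c/w$ disjoint intervals $[t_i-3w,t_i+3w]$ in $[1/4,3/4]$. Let $\gamma_i$ equal $w$ on $[t_i-w,t_i+w]$ and fall linearly to zero at the ends of the $i$th interval. Put $\gamma=\sum_i\gamma_i$ and $s^\pm=s\pm\gamma(s_1)e_1$.

- In model 0, $S=p$ is uniform on $\mathcal P$. Given $S=s$, the labels have law $(\Pi_{s^-}+\Pi_{s^+})/2$ if $s^-\in\mathcal P$, and law $\Pi_s$ otherwise.
- In model $i$, $p=S-\gamma_i(S_1)e_1$, and $S$ is uniform on the subset of $\mathcal P$ where $p\in\mathcal P$. The labels have law $\Pi_p$ when $S_1$ is in the $i$th interval, and are as in model 0 otherwise.

These models have $\varepsilon=0$ and, for small $w$, densities of $p$ between $2/3$ and 5. The set of scores removed in model $i$ has probability $\mu_i\le Cw^2$ under model 0.

The likelihood ratio of one labeled object is $(1+U_i)/(1-\mu_i)$, where $|U_i|\le1$, $E_0U_i=-\mu_i$, and $U_i$ vanishes unless $S_1$ is in the $i$th interval. Off the removed set, $E_0(|U_i|\mid S)\le Cw$. Hence $E_0U_i^2\le Cw^2$, and the ratio has second moment at most $1+Cw^2$. For $i\ne j$, the product of two ratios has mean
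$$\frac{1-\mu_i-\mu_j}{(1-\mu_i)(1-\mu_j)}\le1 .$$
For $M$ objects, the $\chi^2$ divergence of the uniform mixture of models $1,\dots,N$ from model 0 is thus at most $e^{CMw^2}/N$. This tends to zero if $w^2=c_0\log M/M$ with $c_0$ small.

Consequently, if success under model 0 is incompatible with success under each model $i$, then every procedure fails with probability at least $1/3$ under some model. Since $\ell_1(t_i)$ differs by $w$ between models 0 and $i$, part (b) follows.

**Part (a).** The optimal rule $A$ in model 0 at cutoff $t_i$ calls class $k$ when $S_k>t_i$. The optimal rule $A'$ in model $i$ at cutoff $t_i-w/2$ calls class 1 when $S_1>t_i+w/2$, and each other class when $S_k>t_i-w/2$.

Suppose that one ranking has regret at most $\zeta w^2$ at both numbers of calls, under the respective models, with rules $D$ and $D'$. Equality in (2.2) and the bounded marginal densities give
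$$\sum_kE_0|D_k-A_k|\le C\sqrt\zeta\,w,\qquad\sum_kE_0|D_k'-A_k'|\le C\sqrt\zeta\,w+K\mu_i .$$
But $A_1>A_1'$ on a set of probability at least $cw$, and $A_2'>A_2$ on another. Since $D$ and $D'$ are nested, this is impossible for small $\zeta$ and $w$. This gives the bound $c\log M/M$.

For the term $\varepsilon^2$, let $p$ be uniform on $\mathcal P$. Let $S$ be an independent copy of $p$ with probability $\varepsilon^2$, and let $S=p$ otherwise. Equality in (2.2) at $t=1/2$ shows that any rule based on $S$ with the corresponding number of calls has regret at least
$$\varepsilon^2\min\{E(p_1-1/2)_+,\ E(1/2-p_1)_+\}.$$
The larger of the two bounds is at least $c\delta^2$.

**Part (c).** Compare model 0 with a model that has the same law of $S_1$ and has $p_1=S_1-\gamma_1(S_1)$. Given $p_1$, let the other coordinates be distributed as under the uniform law on $\mathcal P$, and set $S_k=p_k$ for $k>1$. For small $w$, the density of $p$ is again in $\mathcal D(\mathcal P)$. The Kullback–Leibler divergence between the two laws of $(S_1,Q_1)$ is at most $Cw^3$. With $w=c_0M^{-1/3}$ and $c_0$ small, the two samples are within total variation distance $1/3$, while $\ell_1(t_1)$ differs by $w$. ∎
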